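# Private Least Squares on Arbitrary Data: Near-Optimal Trimming and Heavy-Tailed Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm for least squares in $p$ dimensions that is accurate on every data set. After its $\tilde O(p/\varepsilon)$ worst-fit rows are set aside, its expected residual sum of squares is at most that of nonprivate least squares, up to a negligible additive term. The magnitudes of the data and of the competing coefficients enter only through logarithms. We assume nothing about conditioning, leverage or residuals, and the number of excused rows is optimal up to logarithmic factors.

The algorithm attains the minimax excess risk $\tilde\Theta(p/\varepsilon n)$ for private distribution-free linear prediction. Used as a preconditioner for private gradient descent, it also estimates the coefficients of a heavy-tailed, misspecified, ill-conditioned regression from $\tilde O(p/\varepsilon)$ samples.

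## 1 INTRODUCTION

Least squares is often the first model fitted to a table of personal records, and it can be fitted to any table. Columns may be nearly collinear or indicate rare categories. Responses may have heavy tails or follow no linear model. Regression algorithms that satisfy *differential privacy* (Dwork et al., 2006) are much less tolerant. The obstacle is the geometry of the covariates. Releasing their second-moment matrix to constant spectral accuracy takes about $p^{3/2}$ records (Dwork et al., 2014; Kamath et al., 2022), while regression itself should need about $p$.

Efficient algorithms that use $\tilde O(p)$ records require regular data. Brown et al. (2024a) show that ordinary private gradient descent suffices for well-conditioned data with Gaussian-like concentration, and they identify both requirements as limitations. Brown et al. (2024b) remove the first, but their algorithm declines to answer unless nearly every row has small leverage and a small residual. For data that are both ill-conditioned and irregular, the only earlier algorithms we know of with near-linear sample complexity take exponential time.

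In this paper we remove both requirements at once. Our algorithm is a randomized version of a familiar practice: fit the model, downweight or delete an influential row, and refit. Each removal can expose new outliers, so one person's record can affect a long chain of decisions. Our main technical result is that the total privacy cost of the chain stays small, however long the chain is.

### 1.1 Our Results

Throughout, $U$ is a public upper bound on $n$, $p$, $1/\varepsilon$, $1/\delta$ and the magnitude of the data. The notation $\tilde O$ hides powers of $\log U$. Running times are polynomial in $n$, $p$ and $\log U$, so $U$ may be very crude.

**Guarantees for Every Data Set.** Let $\mathcal L_k(\theta)$ be the sum of the squared residuals of $\theta$ with the $k$ largest omitted.

**Theorem 1.1 (Informal).** *Algorithm 1 is $(\varepsilon,\delta)$-differentially private and runs in polynomial time. For some $k=\tilde O(p/\varepsilon)$ and every data set, its output satisfies*
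$$\mathbb E\,\mathcal L_k(\theta)\le\min_{\|\beta\|\le U}\|\mathbf y-\mathbf X\beta\|^2+\frac1U .$$

There is no multiplicative loss, and no private algorithm achieves this with $k=o(p/\varepsilon)$. Theorem 2.6 and Proposition 2.8 give the formal statements.

**Guarantees for Prediction.** For i.i.d. data with $|y|\le1$ and any covariate distribution, clipping the predictions to $[-1,1]$ gives excess risk $\tilde O(p/\varepsilon n)$ over the best linear predictor (Corollary 2.7). This is optimal in $n$, $p$ and $\varepsilon$, up to logarithmic factors.

**Guarantees for Estimation.** A few bounded moments suffice to recover the coefficients.

**Definition 1.2 (Heavy-Tailed Setting).** The rows are i.i.d. copies of $(\mathbf x,y)$. Let $\Sigma=\mathbb E\,\mathbf x\mathbf x^\top\succ0$, $\theta^*=\Sigma^{-1}\mathbb E\,\mathbf xy$ and $\xi=y-\mathbf x^\top\theta^*$. For a constant $\kappa$, known $q\ge2$ and $\sigma$, and all $\mathbf u$ with $\mathbf u^\top\Sigma\mathbf u=1$,
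$$\mathbb E(\mathbf u^\top\mathbf x)^4\le\kappa,\qquad \mathbb E|\xi\,\mathbf u^\top\mathbf x|^q\le\sigma^q .$$

The matrix $\Sigma$ is unknown, and $\xi$ may depend on $\mathbf x$ arbitrarily.

**Theorem 1.3 (Informal).** *In this setting, if $n=\tilde\Omega(p/\varepsilon)$, a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm achieves, with probability $0.9$,*
$$\|\Sigma^{1/2}(\theta-\theta^*)\|\le\tilde O\left(\sigma\sqrt{\frac pn}+\sigma\Big(\frac p{\varepsilon n}\Big)^{1-1/q}\right).$$

The condition number of $\Sigma$ appears only inside logarithms. The rate is the same as for private estimation of a mean with $q$ bounded moments (Kamath et al., 2020). For Gaussian data, taking $q\approx\log n$ gives the minimax rate of Cai et al. (2021) up to logarithmic factors.

### 1.2 Techniques

Let $h_{ij}$ be the entries of the hat matrix, $\ell_i=h_{ii}$ the leverages and $r_i$ the residuals. Removing row $j$ has two effects on row $i$:
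$$r_i\leftarrow r_i+\frac{h_{ij}r_j}{1-\ell_j},\qquad \ell_i\leftarrow\ell_i+\frac{h_{ij}^2}{1-\ell_j}.$$
Suppose we use the exponential mechanism to choose the row to remove. By these identities, the presence of $j$ shifts the log-odds of a likely choice $i$ by about $|h_{ij}|$. So the privacy loss of $j$ behaves like a martingale with quadratic variation $\sum_i h_{ij}^2$, summed over the rows actually chosen.

Now exchange $i$ and $j$ in the second identity. Removing $i$ raises the leverage of $j$ by about $h_{ij}^2$. A row's own leverage therefore records the privacy cost it has paid, and keeping leverages small bounds that cost.

Deletion alone cannot keep leverages small: if a few rows share a direction, deleting one raises the leverage of the others. We instead shrink weights gradually and analyze the result as a load-balancing game.

The algorithm also has to find the scale of the residuals. It starts with a tiny threshold and raises it slightly after each deletion. This limits the number of deletions. It also ensures that the deleted loss exceeds the loss added by the final noise, which is why Theorem 1.1 has leading constant one.

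Finally, adding a public linear term to the objective turns the algorithm into a private approximate solver for $\Sigma\mathbf v=\mathbf b$. We can thus precondition gradient descent without releasing a preconditioner.

### 1.3 Limitations and Future Work

Our logarithmic factors are large and unoptimized, and we report no experiments. Theorem 1.1 trims the algorithm's loss but not the competitor's, so it does not give robustness to adversarial corruption. Theorem 1.3 takes $q$ and $\sigma$ as inputs. We do not construct confidence intervals; doing so for heavy-tailed data at these sample sizes is a natural next problem.

### 1.4 Related Work

**Private Linear Regression.** Worst-case bounds for private risk minimization and sufficient statistics perturbation depend polynomially on the norms of the data and parameters (Bassily et al., 2014; Wang, 2018). Private preconditioning avoids such dependence at a cost of $p^{3/2}$ samples (Kamath et al., 2019). Gradient methods with near-linear sample complexity depend polynomially on the condition number (Varshney et al., 2022; Liu et al., 2023; Brown et al., 2024a). Chang et al. (2026) treat heavy-tailed noise with a private Huber estimator.

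Liu et al. (2022) handle unknown covariance and heavy tails in exponential time. Anderson et al. (2025) give efficient sum-of-squares estimators for Gaussian covariates with order $p^2$ samples. For consistent linear systems, Kaplan et al. (2025) exactly satisfy all but $\tilde O(p^2/\varepsilon)$ equations, with no range bound. Adil et al. (2026) study computational barriers for robust regression and their consequences for privacy.

**Stable Outlier Removal.** The closest algorithm to ours is that of Brown et al. (2024b), which extends the filter of Brown et al. (2023) to leverages and residuals. It needs $n\gtrsim p/\varepsilon^2$ and tolerates about $\log(1/\delta)/\varepsilon$ outliers. Unlike ours, it needs no range bound. Kuditipudi et al. (2023) randomize a leverage filter and compare its decisions on neighboring inputs, as we do.

We borrow several other ideas. Telescoping the cost of a greedy sequence of exponential mechanisms goes back to Gupta et al. (2010). Counting outliers with a volume potential is due to Dunagan and Vempala (2004), and capping leverage by reweighting appears in Cohen et al. (2015). Our load-balancing argument is a form of the cup game of Dietz and Sleator (1987). The final release is a posterior sample, as in Wang et al. (2015), and our generalization argument uses an offset term, as in Liang et al. (2015).

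## 2 Private Outlier Removal for Regression

**Notation.** Let $\varepsilon\le1$ and $U=e^L\ge\max\{n,p,1/\varepsilon,1/\delta\}$, where $L$ is an integer exceeding a sufficiently large constant. Write $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^\top\mathbf A\mathbf v$ and $a\wedge b=\min\{a,b\}$. The letters $c,C$ denote positive constants. We count real arithmetic operations.

Given weights $w\in[0,1]^n$, a ridge $\lambda>0$ and a public vector $\mathbf b$, define
$$F_w(\theta)=\sum_iw_i(y_i-\mathbf x_i^\top\theta)^2+\lambda\|\theta\|^2-2\mathbf b^\top\theta,\qquad \mathbf H=\lambda\mathbb I+\sum_iw_i\mathbf x_i\mathbf x_i^\top .$$
Let $\theta_w$ minimize $F_w$, and set
$$h_{ij}=\sqrt{w_iw_j}\,\mathbf x_i^\top\mathbf H^{-1}\mathbf x_j,\qquad \ell_i=h_{ii},\qquad r_i=\sqrt{w_i}\,(y_i-\mathbf x_i^\top\theta_w).$$

### 2.1 Algorithm

The parameters are
$$s=\varepsilon/4,\qquad\eta=L^{-2},\qquad\tau=L^{-20},\qquad N=pL^{10}.$$

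> **Algorithm 1** Randomized outlier removal, $\mathcal A(\mathbf X,\mathbf y;\mathbf b)$
>
> 1. Replace by zero every row with $\|\mathbf x_i\|>U$ or $|y_i|>U$. Replace $\mathbf b$ by zero if $\|\mathbf b\|>U$.
> 2. Put each row in a set $J$ independently with probability $s$. Set $w\leftarrow\mathbf 1_J$, $\lambda\leftarrow U^4$ and $B\leftarrow U^{-6}$.
> 3. Repeatedly choose one action, with probability proportional to its score. Here $i$ ranges over rows with $w_i>0$.
>    - **Shrink $i$** has score $\exp(L^6(\ell_i/\tau-1))$. It sets $w_i\leftarrow e^{-\eta}w_i$.
>    - **Delete $i$** is available only when $\lambda=U^{-6}$ and has score $(|r_i|/B)^{2L^2}$. It sets $w_i\leftarrow0$ and $B\leftarrow e^{1/N}B$.
>    - **Advance** has score $1$. If $\lambda>U^{-6}$, it sets $\lambda\leftarrow e^{-\eta}\lambda$. Otherwise it ends the loop.
> 4. Output $\theta\sim\mathcal N(\theta_w,B^2\mathbf H^{-1})$.
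>
> Output $0$ instead if the loop exceeds $pL^{24}$ steps or if $\|\theta\|>U^{16}$.

Each step solves one weighted least squares problem, so the running time is polynomial in $n$, $p$ and $L$.

**Theorem 2.1 (Privacy).** *For every $\mathbf b$, Algorithm 1 is $(\varepsilon,\delta)$-differentially private.*

The proof rests on the next two lemmas. All omitted proofs appear in Appendix B.

### 2.2 Controlling Leverage and Exposure

**Definition 2.2.** An action is *admissible* if its score is at least $e^{-L^2}$ times the largest current score. A sequence of actions from the initial state is admissible if each of its actions is.

**Lemma 2.3 (Leverage Stays Small).** *Every admissible sequence has fewer than $pL^{24}$ actions, and $\max_i\ell_i\le2\tau$ throughout it.*

A step is inadmissible with probability at most $(2n+1)e^{-L^2}$. So an entire run is admissible except with probability $e^{-L^2/2}$.

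**Lemma 2.4 (Exposure Telescopes).** *Fix a row $j$ and an admissible sequence. For each action that shrinks or deletes a row $i\ne j$, evaluate $h_{ij}^2$ just before the action. These values sum to at most $88L^3\tau$.*

### 2.3 Analyzing Algorithm 1

The next lemma says that the loss removed by deletion pays for the noise. In it, $w$ and $\mathbf H$ take their final values, and both objectives use $\lambda=U^{-6}$.

**Lemma 2.5.** *For every input and every $J$, except with probability $2e^{-L^2/2}$, at most $pL^{24}$ rows of $J$ have $w_i\ne1$ and*
$$\|\theta-\theta_w\|_{\mathbf H}^2\le\frac{\min F_{\mathbf 1_J}-\min F_w}{L}+U^{-10}.$$

We treat fixed and random data together. Let the rows be independent, and let $\mu$ be the sum of their laws, a measure of total mass $n$. Define
$$\mathcal L_k(\theta)=\inf\Big\{\int\omega\cdot(y-\mathbf x^\top\theta)^2\,d\mu\ :\ 0\le\omega\le1,\ \int(1-\omega)\,d\mu\le k\Big\}.$$
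For deterministic rows and integer $k$, this is the trimmed sum of Section 1.1.

**Theorem 2.6 (Main Accuracy Claim).** *Let the rows be independent, with $\|\mathbf x_i\|\le U$ and $|y_i|\le U$. Let $\theta=\mathcal A(\mathbf X,\mathbf y;0)$ and $k=pL^{25}/\varepsilon$. Then*
$$\mathbb E\,\mathcal L_k(\theta)\le\min_{\|\beta\|\le U}\mathcal L_0(\beta)+1/U .$$

**Corollary 2.7 (Distribution-Free Prediction).** *Suppose also that the rows are i.i.d. and $|y|\le1$. Let $f(\mathbf x)$ be $\mathbf x^\top\theta$ clipped to $[-1,1]$. On a fresh sample,*
$$\mathbb E(y-f(\mathbf x))^2\le\min_{\|\beta\|\le U}\mathbb E(y-\mathbf x^\top\beta)^2+\frac{5pL^{25}}{\varepsilon n}.$$

*Proof.* Clipping never increases the loss, and it bounds the loss by $4$ on the trimmed part, which has probability at most $k/n$. ∎

### 2.4 A Matching Lower Bound

**Proposition 2.8.** *Let $\delta\le\varepsilon/10$ and $n\ge p/\varepsilon$. Every $(\varepsilon,\delta)$-differentially private estimator has $\mathbb E\,\mathcal L_k(\theta)\ge p/(16\varepsilon)-k$ on some data set that a vector in $\{\pm1\}^p$ fits exactly. Every such predictor has excess risk at least $p/(32\varepsilon n)$ on some distribution covered by Corollary 2.7.*

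## 3 Preconditioning Private Gradient Descent

We now turn to Definition 1.2. Each iteration releases a gradient and then uses Algorithm 1 to multiply it by approximately $\Sigma^{-1}$. In this section, constants may depend on $\kappa$.

### 3.1 Method

The noise added to the gradient must have the right shape. Given vectors $\mathbf z_i$ and a cap $\gamma$, let $u$ minimize
$$\log\det\mathbf G(u)+\gamma\sum_i\big(u_i+u_i^2/2\big)\quad\text{over }u\ge0,\qquad \mathbf G(u)=U^{-6}\mathbb I+\sum_ie^{-u_i}\mathbf z_i\mathbf z_i^\top .$$
This is a one-sided, regularized form of the convex program for radial isotropic position (see Hardt and Moitra, 2013). Given also flags $c_i\in\{0,1\}$, the procedure $\mathrm{SUM}_\gamma$ replaces vectors longer than $U$ by zero, computes $u$, and outputs a draw from
$$\mathcal N\Big(\sum_ic_ie^{-u_i}\mathbf z_i,\ \frac{\gamma L^8}{\varepsilon^2}\,\mathbf G(u)\Big).$$
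Vectors with flag $0$ affect only the weights and the noise.

**Lemma 3.1.** *If each row supplies two vectors and $1/n\le\gamma\le\varepsilon L^{-5}$, then $\mathrm{SUM}_\gamma$ is $(\varepsilon,\delta)$-differentially private and runs in polynomial time.*

Set
$$m=\Big\lfloor\frac n{2L}\Big\rfloor,\qquad\rho=\frac{L^{13}p}{\varepsilon m},\qquad\gamma=\frac{L^8\rho^{-2/q}p}{m},\qquad\alpha=L^3\sigma\Big(\sqrt{p/m}+\rho^{1-1/q}\Big).$$

> **Algorithm 2** Preconditioned private gradient descent, given a bound $R\ge\mathbb Ey^2$
>
> Form $2L$ disjoint batches of $m$ rows. Set $\theta_0=0$ and $E_0=\sqrt R$. For $t=0,\dots,L-1$:
>
> 1. From each row of a fresh batch, form $\mathbf x_i(y_i-\mathbf x_i^\top\theta_t)$ with flag $1$ and $(\sigma+E_t)\mathbf x_i$ with flag $0$. Let $\mathbf g_t$ be the output of $\mathrm{SUM}_\gamma$ divided by $m$.
> 2. With the covariates $\mathbf X'$ of another fresh batch, set $\theta_{t+1}=\theta_t+\mathcal A(\mathbf X',0;\,sm\,\mathbf g_t)$.
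> 3. Set $E_{t+1}=E_t/2+2\alpha$.
>
> Output $\theta_L$.

### 3.2 Formal Guarantees

**Theorem 3.2.** *Let $R\ge\max\{n,p,1/\varepsilon,1/\delta,\sigma,1/\sigma\}$, $U\ge R^{20}$ and $n\ge pL^{32}/\varepsilon$. Then Algorithm 2 is $(\varepsilon,\delta)$-differentially private and runs in polynomial time. If the data follow Definition 1.2 with $R^{-1}\mathbb I\preceq\Sigma\preceq R\,\mathbb I$ and $\mathbb Ey^2\le R$, then $\|\theta_L-\theta^*\|_\Sigma\le5\alpha$ with probability at least $0.9$.*

## References

Adil, D., Błasiok, J., Chen, H., and Sridharan, D. N. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.

Anderson, P., Bakshi, A., Majid, M., and Tiegel, S. Sample-optimal private regression in polynomial time. STOC, 2025.

Bassily, R., Smith, A., and Thakurta, A. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.

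Brown, G., Hopkins, S., and Smith, A. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT, 2023.

Brown, G., Dvijotham, K., Evans, G., Liu, D., Smith, A., and Thakurta, A. Private gradient descent for linear regression: Tighter error bounds and instance-specific uncertainty estimation. ICML, 2024a.

Brown, G., Hayase, J., Hopkins, S., Kong, W., Liu, X., Oh, S., Perdomo, J. C., and Smith, A. Insufficient statistics perturbation: Stable estimators for private least squares. COLT, 2024b.

Cai, T. T., Wang, Y., and Zhang, L. The cost of privacy. Annals of Statistics, 2021.

Chang, J., Yang, L., Zha, M., and Zhou, W.-X. Adapting to noise tails in private linear regression. arXiv:2603.07505, 2026.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. ITCS, 2015.

Dietz, P. and Sleator, D. Two algorithms for maintaining order in a list. STOC, 1987.

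Dunagan, J. and Vempala, S. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

Dwork, C., Talwar, K., Thakurta, A., and Zhang, L. Analyze Gauss. STOC, 2014.

Gupta, A., Ligett, K., McSherry, F., Roth, A., and Talwar, K. Differentially private combinatorial optimization. SODA, 2010.

Hardt, M. and Moitra, A. Algorithms and hardness for robust subspace recovery. COLT, 2013.

Kamath, G., Li, J., Singhal, V., and Ullman, J. Privately learning high-dimensional distributions. COLT, 2019.

Kamath, G., Singhal, V., and Ullman, J. Private mean estimation of heavy-tailed distributions. COLT, 2020.

Kamath, G., Mouzakis, A., and Singhal, V. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS, 2022.

Kaplan, H., Mansour, Y., Moran, S., Stemmer, U., and Tur, N. On differentially private linear algebra. STOC, 2025.

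Kuditipudi, R., Duchi, J., and Haque, S. A pretty fast algorithm for adaptive private mean estimation. COLT, 2023.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.

Liu, X., Kong, W., and Oh, S. Differential privacy and robust statistics in high dimensions. COLT, 2022.

Liu, X., Jain, P., Kong, W., Oh, S., and Suggala, A. S. Near optimal private and robust linear regression. arXiv preprint, 2023.

Varshney, P., Thakurta, A., and Jain, P. (Nearly) optimal private linear regression for sub-Gaussian data via adaptive clipping. COLT, 2022.

Wang, Y.-X. Revisiting differentially private linear regression. UAI, 2018.

Wang, Y.-X., Fienberg, S., and Smola, A. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.

## A Preliminaries

### A.1 Differential Privacy

Two laws are *$(\varepsilon,\delta)$-close* if each assigns every event at most $e^\varepsilon$ times its probability under the other, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-differentially private if its output laws are $(\varepsilon,\delta)$-close on any two data sets that differ in one row.

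**Claim A.1.** *Let $\nu\le1/10$ and $\zeta\le1/2$. Suppose $\|\mu_1-\mu_2\|_{\Sigma_1^{-1}}\le\nu$ and $\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-\mathbb I\|_F\le\nu$. Then $\mathcal N(\mu_1,\Sigma_1)$ and $\mathcal N(\mu_2,\Sigma_2)$ are $(C\nu\log(1/\zeta),\zeta)$-close.*

*Proof.* Under either law, the log-likelihood ratio is a quadratic polynomial in a standard Gaussian vector, with mean $O(\nu^2)$ and standard deviation $O(\nu)$. Apply the Hanson–Wright inequality to its quadratic part and the Gaussian tail bound to its linear part. ∎

The next claim charges only for actions that are actually taken.

**Claim A.2.** *Two processes generate a sequence of boundedly many actions. After any history they choose from the same finite set, with probabilities proportional to $W_a$ and $W_ae^{-\Delta_a}$ respectively. Suppose $\sum\Delta_a^2\le\nu^2\le1/100$ along every possible sequence. Under the first process, the log-likelihood ratio exceeds $10\nu\log(1/\zeta)+\nu$ with probability at most $\zeta$.*

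*Proof.* Condition on a history, and take expectations under the first process. The one-step likelihood ratio is $e^{\Delta_a}\,\mathbb Ee^{-\Delta}$. Put $t=1/(10\nu)\ge1$. For $|x|\le1/10$ we have $e^{x-2x^2}\le1+x-x^2$ and $e^{-x}\le1-x+x^2$. Hence
$$\mathbb E\big[e^{t\Delta-2t^2\Delta^2}\big]\big(\mathbb Ee^{-\Delta}\big)^t\le\exp\big(t\,\mathbb E\Delta-t^2\,\mathbb E\Delta^2-t\,\mathbb E\Delta+t\,\mathbb E\Delta^2\big)\le1 .$$
Multiplying over the steps, the full log-likelihood ratio $Z$ satisfies $\mathbb Ee^{tZ}\le e^{2t^2\nu^2}$. Apply Markov's inequality. ∎

### A.2 Linear Algebra

**Fact A.3.** *Let primes denote values after $w_j$ is set to zero. By the Sherman–Morrison formula, for $i\ne j$,*
$$\ell_i'=\ell_i+\frac{h_{ij}^2}{1-\ell_j},\qquad r_i'=r_i+\frac{h_{ij}r_j}{1-\ell_j},$$
$$\|\theta_w'-\theta_w\|_{\mathbf H}=\frac{|r_j|\sqrt{\ell_j}}{1-\ell_j},\qquad\min F_w'=\min F_w-\frac{r_j^2}{1-\ell_j}.$$
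*The matrix $\mathbf H^{1/2}(\mathbf H')^{-1}\mathbf H^{1/2}-\mathbb I$ has rank at most one and norm $\ell_j/(1-\ell_j)$. Also $h_{ij}^2\le\ell_i\ell_j$.*

### A.3 Concentration Inequalities

**Claim A.4.** *Let $\mathbf x_1,\dots,\mathbf x_m$ be i.i.d. as in Definition 1.2, with $\Sigma=\mathbb I$ and $m\ge Cp$. With probability $1-e^{-cm}$, every set $S$ omitting at most $cm$ indices has $\sum_{i\in S}\mathbf x_i\mathbf x_i^\top\succeq cm\,\mathbb I$.*

*Proof.* By Paley–Zygmund, $\Pr[|\mathbf u^\top\mathbf x|\ge1/2]\ge9/(16\kappa)$ for each unit $\mathbf u$. These events have VC dimension $O(p)$. By uniform convergence, each contains at least $m/(4\kappa)$ sample points, with the stated probability. Omitting half of them leaves the claimed bound. ∎

**Claim A.5.** *Let $\mathbf z_1,\dots,\mathbf z_m$ be i.i.d. with $\mathbb E|\mathbf u^\top\mathbf z|^q\le\sigma^q$ for all unit $\mathbf u$, where $q\ge2$. For $f>0$,*
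$$\mathbb E\sup_w\Big\|\frac1m\sum_iw_i\mathbf z_i-\mathbb E\mathbf z\Big\|\le C\sigma\big(\sqrt{p/m}+f^{1-1/q}\big),$$
*where $w$ ranges over $[0,1]^m$ with $\sum_i(1-w_i)\le fm$, and $C$ is absolute.*

*Proof.* The unweighted mean has expected error at most $\sigma\sqrt{p/m}$. For unit $\mathbf u$ and $t>0$,
$$\frac1m\sum_i(1-w_i)\mathbf u^\top\mathbf z_i\le ft+\frac1m\sum_i(\mathbf u^\top\mathbf z_i-t)_+ .$$
The last average has mean at most $\sigma^qt^{1-q}$. By symmetrization and contraction, its largest deviation over $\mathbf u$ has expectation at most $C\sigma\sqrt{p/m}$. Take $t=\sigma f^{-1/q}$. ∎

## B Deferred Proofs

### B.1 Leverage, Exposure, and Privacy

In Algorithm 1, $\mathbf H$ only decreases in the semidefinite order, and $U^{-6}\mathbb I\preceq\mathbf H\preceq2U^4\mathbb I$. Hence $\|\theta_w\|\le2U^9$ and $|r_i|\le U^{11}$, so every deletion has log-score at most $34L^3$.

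Write $\bar\ell_i=\ell_i/\tau$, $\bar\ell_{\max}=\max_i\bar\ell_i$ and $M=\max\{B,\max_i|r_i|\}$. Comparing scores gives three facts about admissible actions.

- **(a)** A shrink of row $i$ has $\bar\ell_i\ge\max\{1,\bar\ell_{\max}\}-\eta$.
- **(b)** Any other action has $\bar\ell_{\max}\le1+\eta$.
- **(c)** A deletion of row $i$ has $|r_i|\ge M/2$. The advance that ends the loop has $M\le2B$.

**Proof of Lemma 2.3.**

*Length.* By (a), each shrink lowers $\log\det\mathbf H$ by at least $(1-e^{-\eta})\ell_i\ge\eta\tau/4$. The total decrease is at most $11Lp$, so there are at most $44pL^{23}$ shrinks. By (c), $B\le2U^{11}$ before each deletion, so there are at most $18LN$ deletions. There are at most $10L^3+1$ advances. The total is below $pL^{24}$.

*Leverage.* Initially $\ell_i\le U^{-2}\le\tau$. Suppose that $\bar\ell_{\max}$ eventually exceeds $2$, and cut the sequence after the first step at which it does. Every remaining step starts with $\bar\ell_{\max}\le2$.

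Each such step raises each $\bar\ell_j$ by at most $3\eta$. Indeed, an advance multiplies it by at most $e^\eta$, and by Fact A.3 an action on another row adds at most $5\tau$. A shrink of $i$ lowers $\bar\ell_i$ by at most $2\eta$ and lowers no other leverage. It also does not increase $\sum_j\ell_j=p-\lambda\operatorname{tr}\mathbf H^{-1}$, so the other rows together gain at most what row $i$ loses.

For $a\ge1$ define $\Phi_a=\sum_i(\bar\ell_i-a)_+$, and let $\Phi_a^*$ be its maximum over the sequence. Suppose a step starts with $\bar\ell_{\max}\ge a+3\eta$. By (b) it is a shrink. By (a) the chosen row has $\bar\ell_i\ge a+2\eta$, so it stays at or above level $a$. Such a step cannot increase $\Phi_a$.

Thus a step that increases $\Phi_a$ ends with $\bar\ell_{\max}\le a+6\eta$. In that state $(\bar\ell_i-a)_+\le\frac12(\bar\ell_i-a+6\eta)_+$ for every $i$. Since $\Phi_a$ starts at zero,
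$$\Phi_a^*\le\tfrac12\Phi_{a-6\eta}^*\qquad\text{for }a\ge1+6\eta .$$
Starting from $\Phi_1^*\le2n$ and applying this $3L$ times gives $\Phi^*_{1+18/L}\le2n\,2^{-3L}\le1/U$. So $\bar\ell_{\max}\le1+18/L+1/U<2$ throughout, a contradiction. ∎

**Proof of Lemma 2.4.** We may assume $\mathbf x_j\ne0$. The quantity $\log(\mathbf x_j^\top\mathbf H^{-1}\mathbf x_j)$ never decreases, and its total increase is at most $11L$.

An action on $i\ne j$ removes at least a fraction $\eta/2$ of $w_i$. If $w_j=0$, then $h_{ij}=0$. Otherwise, by Sherman–Morrison and Lemma 2.3, the action multiplies $\mathbf x_j^\top\mathbf H^{-1}\mathbf x_j$ by at least
$$1+\frac{\eta h_{ij}^2}{2\ell_j}\ge\exp\Big(\frac{\eta h_{ij}^2}{8\tau}\Big).$$
Therefore $\sum h_{ij}^2\le88L\tau/\eta=88L^3\tau$. ∎

**Proof of Theorem 2.1.** Let two data sets differ in row $j$. Fix one of them and a set $J\ni j$. We first compare the run on $J$ with the run on $J\setminus\{j\}$. We may ignore the two safeguards: the norm check is post-processing, and the step limit changes each law by at most $e^{-L^2/2}$ in total variation.

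**Step 1: A comparison process.** Let $\mathsf P$ be the run on $J$. For any history, let primes denote the state that the run on $J\setminus\{j\}$ reaches by performing the same actions, skipping those on $j$. It has the same ridge and the same weights off $j$, and $B'\in\{B,e^{-1/N}B\}$.

Define a process $\mathsf P'$ with the same available actions as $\mathsf P$. Actions on $j$ keep their original scores. All other actions, and the final Gaussian, use the primed state.

An action on $j$ leaves the primed state unchanged. Conditioned on choosing some other action, $\mathsf P'$ chooses exactly as the run on $J\setminus\{j\}$ does. It eventually chooses one, since scores are bounded and advance has score $1$. So the output of $\mathsf P'$ has exactly the law of the output on $J\setminus\{j\}$.

**Step 2: The scores are close.** Admissibility always refers to the unprimed scores. Consider an admissible history, so that $\ell_j\le2\tau$ and $|h_{ij}|\le2\tau$. Let $\Delta_a$ be the log-ratio of the two scores of action $a$. It is zero for advances and for actions on $j$.

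For a shrink of $i\ne j$, Fact A.3 gives
$$|\Delta_a|=\frac{L^6h_{ij}^2}{\tau(1-\ell_j)}\le4L^6|h_{ij}|. \tag{1}$$
For a deletion of $i\ne j$ with $|r_i|\ge M/2$, we have $|r_j|\le2|r_i|$. Hence $|r_i'/r_i-1|\le4|h_{ij}|$ and
$$|\Delta_a|\le2L^2\big(8|h_{ij}|+1/N\big). \tag{2}$$
By (c), these cases cover every admissible action. Lemma 2.4 and the bound of $18LN$ deletions show that, along every admissible sequence,
$$\sum\Delta_a^2=O\big(L^{15}\tau+L^5/N\big)\le L^{-4}. \tag{3}$$

**Step 3: The comparison process is also admissible.** Let $W$ be the largest unprimed score. The bounds (1) and (2) are both below $1$. So the best action has primed score at least $W/e$, and an inadmissible action covered by Step 2 has primed score at most $e^{1-L^2}W$.

The remaining actions are deletions with $|r_i|<M/2$. For these $|r_i'|/B'\le0.6M/B$, while $W\ge(M/B)^{2L^2}$. Their primed scores are therefore at most $e^{-L^2}W$.

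A union bound over the steps shows that $\mathsf P'$ is admissible except with probability $e^{-L^2/2}$. Restricting each process to admissible actions, and renormalizing at each step, changes its law by at most this amount.

**Step 4: The outputs are close.** Apply Claim A.2 to the restricted processes, with $\nu=L^{-2}$ and $\zeta=U^{-3}$. By (3), the likelihood ratio of the action sequence is at most $e^{1/2}$ except with probability $U^{-3}$.

At the end of an admissible sequence, $|r_j|\le2B$ by (c). By Fact A.3, the two final Gaussians satisfy the hypotheses of Claim A.1 with
$$\nu=O\big(\sqrt\tau+\sqrt p/N\big)\le L^{-2}.$$
They are thus $(1/2,U^{-3})$-close. Collecting the error terms, every output event $O$ satisfies
$$\mathsf P(O)\le e\,\mathsf P'(O)+U^{-2}.$$

**Step 5: Subsampling.** Let $\mathsf P_0$ be the output law conditioned on $j\notin J$, which is the same for both data sets. Averaging over $J$, the probability of $O$ on either data set lies between $(1-s)\mathsf P_0(O)$ and $(1+(e-1)s)\mathsf P_0(O)+U^{-2}$. For $s=\varepsilon/4$, the ratio of the two coefficients is at most $e^\varepsilon$. Finally, $U^{-2}\le\delta$. ∎

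### B.2 Accuracy and the Lower Bound

**Proof of Lemma 2.5.** Suppose the run is admissible. Lemma 2.3 bounds the number of changed weights. The ratio $\|\theta-\theta_w\|_{\mathbf H}^2/B^2$ is chi-squared with $p$ degrees of freedom, so it is at most $pL^3$ except with probability $e^{-L^2}$. On this event the norm check passes, since $B\le3U^{11}$.

Let $\Gamma=\min F_{\mathbf 1_J}-\min F_w$. Lowering a weight never raises the minimum, so $\Gamma\ge0$. If there were fewer than $N$ deletions, then $B\le eU^{-6}$ and $pL^3B^2\le U^{-10}$.

Otherwise, by (c), each of the last $N$ deletions had $|r_i|\ge B/(2e)$, where $B$ is the final threshold. Fact A.3 gives $\Gamma\ge NB^2/(4e^2)$. Hence $pL^3B^2\le\Gamma/L$. ∎

**Proof of Theorem 2.6.** Assume $k<n$, since otherwise $\mathcal L_k=0$. Fix $\beta$ with $\|\beta\|\le U$. For a vector $\theta$, define three functions of a row:
$$\xi=y-\mathbf x^\top\beta,\qquad d=\mathbf x^\top(\theta-\beta),\qquad a=(\xi-d)^2+d^2/4 .$$
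Thus $a$ is the loss of $\theta$ plus an offset. Direct calculation gives $a\ge\xi^2/5$ and $\big|\sqrt a-|\xi|\big|\le\sqrt{5/4}\,|d|$.

**Step 1: The subsample.** Work on the event of Lemma 2.5, and put $D=F_{\mathbf 1_J}(\beta)-\min F_w$. Then $D\ge\min F_{\mathbf 1_J}-\min F_w$. Also $D\ge F_w(\beta)-\min F_w=\|\beta-\theta_w\|_{\mathbf H}^2$. Therefore
$$F_w(\theta)+\tfrac14\|\theta-\beta\|_{\mathbf H}^2\le\min F_w+\tfrac32\|\theta-\theta_w\|_{\mathbf H}^2+\tfrac12D\le F_{\mathbf 1_J}(\beta)+2U^{-10}.$$

Take a $U^{-25}$-net of the ball of radius $U^{16}$, of size $e^{O(pL)}$, and replace $\theta$ by the nearest net point. This changes $\mathcal L_k$, and any sum of $a$ over rows, by $O(U^{-6})$. Keeping only rows of weight one and using $\lambda\|\beta\|^2\le U^{-4}$, we obtain
$$\sum_{i\in J:\,w_i=1}a_i\le\sum_{i\in J}\xi_i^2+2U^{-4}. \tag{4}$$

**Step 2: A deviation bound for each net point.** For $f\ge0$, let $Q(f)=\inf\{t\ge0:\mu(f>t)\le k\}$. Fix a net point, and set $T=5Q(a)$ and $T_0=Q(\xi^2)$. Then $T\ge T_0$, and $T_0$ does not depend on the net point.

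Choose $\omega\in[0,1]$ equal to $1$ on $\{a<Q(a)\}$ and $0$ on $\{a>Q(a)\}$, with $\int(1-\omega)\,d\mu=k$. Then
$$\int(a\wedge T)\,d\mu\ge\int\omega a\,d\mu+\frac{kT}5\ge\mathcal L_k(\theta)+\frac14\int\omega d^2\,d\mu+\frac{kT}5. \tag{5}$$

Let $\psi=(a\wedge T)-(\xi^2\wedge T_0)$. We have $|\psi|\le T$ everywhere. Outside $\{\xi^2>T_0\}$, which has mass at most $k$, we also have $\psi^2\le5Td^2$. Hence
$$\int\psi^2\,d\mu\le5T\int\omega d^2\,d\mu+2kT^2 .$$

Let $Z=\sum_{i\in J}\psi_i$ and suppose $T>0$. Independence and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ give
$$\mathbb E\exp\Big(-\frac Z{20T}\Big)\le\exp\Big(-\frac s{20T}\int\psi\,d\mu+\frac s{400T^2}\int\psi^2\,d\mu\Big).$$
So, except with probability $e^{-pL^3}$,
$$\int\psi\,d\mu\le\frac Zs+\frac14\int\omega d^2\,d\mu+\frac{kT}{10}+\frac{20pL^3T}s. \tag{6}$$
If $T=0$, then $\psi=0$ and (6) is trivial. By a union bound, (6) holds on the whole net except with probability $e^{-L^2}$.

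**Step 3: Combining the bounds.** At the net point from Step 1, at most $pL^{24}$ rows of $J$ are missing from (4). Therefore
$$Z\le\sum_{i\in J}(\xi_i^2-T_0)_++pL^{24}T+2U^{-4}.$$
Substitute this and (5) into (6). The offset terms cancel. The terms proportional to $T$ can be dropped, because $k/10\ge(pL^{24}+20pL^3)/s$. Returning to the unrounded output gives
$$\mathcal L_k(\theta)\le\int(\xi^2\wedge T_0)\,d\mu+\frac1s\sum_{i\in J}(\xi_i^2-T_0)_++10U^{-3}.$$

The right side is nonnegative and has expectation $\mathcal L_0(\beta)+10U^{-3}$. The excluded events have total probability at most $3e^{-L^2/2}$, and $\mathcal L_k(\theta)\le4U^{35}$ always. They contribute at most $U^{-2}$ to the expectation. ∎

**Proof of Proposition 2.8.** Draw $\beta$ uniformly from $\{\pm1\}^p$, and use only rows $(\mathbf e_j,\beta_j)$ and $(0,0)$. Suppose $\mathbf e_j$ occurs at most $1/\varepsilon$ times. By group privacy, the outputs under the two values of $\beta_j$ are $(1,e/10)$-close. So the prediction at $\mathbf e_j$ has squared error at least $1$ with probability at least $(1-e/10)/(2e)\ge1/8$.

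For the first statement, use $\lfloor1/\varepsilon\rfloor$ copies of each $\mathbf e_j$. In expectation, at least $p/(16\varepsilon)$ rows have loss at least $1$, and trimming removes at most $k$ of them.

For the second, let each $\mathbf e_j$ occur with probability $1/(2\varepsilon n)$. By Markov's inequality it occurs at most $1/\varepsilon$ times with probability at least $1/2$. The risk is therefore at least $p\cdot\frac1{2\varepsilon n}\cdot\frac1{16}$, while $\beta$ has risk zero. In both cases some fixed $\beta$ is at least as bad as the average. ∎

### B.3 Preconditioned Gradient Descent

**Proof of Lemma 3.1.** In this proof write $\mathbf G=\mathbf G(u)$ and $\ell_i=e^{-u_i}\mathbf z_i^\top\mathbf G^{-1}\mathbf z_i$. The optimality conditions are
$$\ell_i\le\gamma(1+u_i),\quad\text{with equality if }u_i>0. \tag{7}$$
Since $\ell_i\le e^{-u_i}U^8$ and $\gamma\ge1/U$, they imply $u_i\le9L$ and $\ell_i\le10L\gamma$.

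For $\mathbf A\succeq0$ and $\mathbf C\succ0$, define
$$\Psi(\mathbf A,\mathbf C)=\operatorname{tr}\big((\mathbf A+\mathbf C)^{-1}\mathbf A\big)=p-\operatorname{tr}\big((\mathbf A+\mathbf C)^{-1}\mathbf C\big).$$
This function increases in $\mathbf A$ and decreases in $\mathbf C$. The total leverage of a set of vectors is $\Psi(\mathbf A,\mathbf G-\mathbf A)$, where $\mathbf A$ is their contribution to $\mathbf G$.

Remove vector $j$, and let $u'$ be the new minimizer. On the set $V=\{i\ne j:u_i'<u_i\}$, condition (7) gives $\ell_i'<\ell_i$. But the contribution of $V$ has grown and the remainder has shrunk, so the total leverage of $V$ cannot have fallen. Hence $V$ is empty.

Next let $V'=\{i\ne j:u_i'>u_i\}$. Weights outside $V'\cup\{j\}$ are unchanged. Condition (7) and monotonicity of $\Psi$ give
$$\gamma\sum_{i\in V'}(u_i'-u_i)\le\sum_{i\in V'}(\ell_i'-\ell_i)\le\ell_j\le10L\gamma .$$

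So the relative weight decreases, including that of $j$, sum to at most $11L$. The covariance changes by at most $110L^2\gamma$ in relative trace norm. The mean changes by at most $11L\sqrt{10L\gamma}$ in the $\mathbf G^{-1}$ norm. Claim A.1 therefore applies with $\nu=O(\varepsilon/L^2)$ and $\zeta=U^{-3}$. Replacing a row consists of four such changes, so the outputs are $(O(\varepsilon/L),O(U^{-3}))$-close.

For the running time, $\log\det\mathbf G(u)$ is convex by the Cauchy–Binet formula, and its Hessian is at most $\operatorname{diag}(\ell_i)\preceq\mathbb I$. The objective is thus smooth and $\gamma$-strongly convex. Projected gradient descent finds $u$ to accuracy $U^{-100}$ in $O(L/\gamma)$ steps. This error changes the output law by less than $U^{-3}$ in total variation. ∎

**Proof of Theorem 3.2.** The assumption on $n$ gives $\rho\le L^{-17}$ and $sm\ge pL^{30}$. Moreover $1/n\le\gamma=\varepsilon L^{-5}\rho^{1-2/q}\le\varepsilon L^{-5}$. Each row is used in at most one call to $\mathrm{SUM}_\gamma$ or $\mathcal A$. Privacy and running time now follow from Lemma 3.1 and Theorem 2.1.

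**Setup.** We prove by induction that $\|\theta_t-\theta^*\|_\Sigma\le E_t$. The base case holds because $\|\theta^*\|_\Sigma^2\le\mathbb Ey^2$.

By Markov's inequality, all $\|\mathbf x_i\|$ and $|y_i|$ are at most $R^2$ except with probability $2/R$. Also $\alpha\le\sigma$, so $E_t\le5R$. Under the induction hypothesis and (8) below, no input to either subroutine is long enough to be replaced by zero.

For the analysis, change coordinates so that $\Sigma=\mathbb I$. Leverages are unchanged, and each final ridge matrix becomes a matrix of norm at most $RU^{-6}$. Condition on earlier batches. Write $\mathbf v=\theta^*-\theta_t$ and $\sigma_t=\sigma+E_t$. Each use of Markov's inequality below is at failure probability $L^{-2}$.

**Step 1: The gradient.** The vectors with flag $1$ are $\mathbf z_i=\xi_i\mathbf x_i+\mathbf x_i\mathbf x_i^\top\mathbf v$, and they have mean $\mathbf v$.

Leverages sum to at most $p$. By (7), at most $p/\gamma\le m/L^8$ vectors are downweighted. Applying Claim A.4 to the vectors with flag $0$ gives $\mathbf G\succeq cm\sigma_t^2\mathbb I$. By (7) again, a downweighted vector must have
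$$\|\mathbf z_i\|\ge cL^4\rho^{-1/q}\sigma_t\sqrt p .$$

Minkowski's inequality gives $\mathbb E\|\xi\mathbf x\|^q\le(\sigma\sqrt p)^q$. The fourth-moment bound gives $\mathbb E(\mathbf u^\top\mathbf x\,\mathbf x^\top\mathbf v)^2\le\kappa\|\mathbf v\|^2$ for unit $\mathbf u$. So each $\mathbf z_i$ is this long with probability at most $\rho L^{-2}+CL^{-8}\|\mathbf v\|^2/\sigma_t^2$. By Markov's inequality, the fraction of them that are downweighted is at most
$$f=\rho+CL^{-6}\|\mathbf v\|^2/\sigma_t^2 .$$

Apply Claim A.5 to $\xi_i\mathbf x_i$ with exponent $q$, and to $\mathbf x_i\mathbf x_i^\top\mathbf v$ with exponent $2$. The weighted mean differs from $\mathbf v$ by at most
$$CL^2\Big[\sigma\big(\sqrt{p/m}+f^{1-1/q}\big)+\|\mathbf v\|\big(\sqrt{p/m}+\sqrt f\big)\Big].$$
Here $\sigma f^{1-1/q}\le\sigma\rho^{1-1/q}+CL^{-3}\|\mathbf v\|$ and $\sqrt f\le CL^{-3}$.

Since $\mathbb E\operatorname{tr}\mathbf G\le Cmp\sigma_t^2$, Markov's inequality bounds the Gaussian noise in $\mathbf g_t$ by
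$$CL\cdot\frac{\sqrt\gamma L^4}{\varepsilon}\cdot\sigma_t\sqrt{\frac pm}\le\sigma_t\rho^{1-1/q}.$$
Together these bounds give
$$\|\mathbf g_t-\mathbf v\|\le\alpha+E_t/10 . \tag{8}$$

**Step 2: The preconditioner.** Condition on $\mathbf g=\mathbf g_t$, and let $\hat{\mathbf v}$ be the output of $\mathcal A$. By a Chernoff bound, $|J|\ge sm/2$. By Lemma 2.5, at most $pL^{24}$ weights change. Claim A.4 then gives $\mathbf H\succeq csm\,\mathbb I$.

The vectors $\mathbf 1[i\in J]\,\mathbf x_i\mathbf x_i^\top\mathbf g/s$ are i.i.d. with mean $\mathbf g$ and directional second moments at most $\kappa\|\mathbf g\|^2/s$. Apply Claim A.5 to them with $f=pL^{24}/m$. Since $\theta_w-\mathbf g=\mathbf H^{-1}(sm\,\mathbf g-\mathbf H\mathbf g)$, we get
$$\|\theta_w-\mathbf g\|\le C\Big(L^2\sqrt{\frac{pL^{24}}{sm}}+RU^{-6}\Big)\|\mathbf g\|\le\frac CL\|\mathbf g\| .$$

The responses are zero, so $\min F_{\mathbf 1_J}\le0$ and $-\min F_w=(sm)^2\mathbf g^\top\mathbf H^{-1}\mathbf g\le Csm\|\mathbf g\|^2$. Lemma 2.5 gives $\|\hat{\mathbf v}-\theta_w\|^2\le C\|\mathbf g\|^2/L+U^{-10}$. Hence
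$$\|\hat{\mathbf v}-\mathbf g\|\le\|\mathbf g\|/10+U^{-5}. \tag{9}$$

**Step 3: Contraction.** By (8), (9) and $\alpha\ge R^{-2}$,
$$\|\theta^*-\theta_{t+1}\|=\|\mathbf v-\hat{\mathbf v}\|\le1.1\,(\alpha+E_t/10)+E_t/10+U^{-5}\le E_{t+1}.$$
Each iteration fails with probability $O(L^{-2})$. All $L$ iterations therefore succeed with probability $1-O(1/L)-2/R\ge0.9$. Finally, $E_L\le2^{-L}\sqrt R+4\alpha\le5\alpha$. ∎
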